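# A COMPLEXITY DICHOTOMY FOR MONOTONE LINEAR-QUADRATIC GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH SHARED AND PRIVATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized Nash equilibrium problems (GNEPs) with quadratic costs, a monotone pseudo-gradient, a polytope of shared constraints, and linear private constraints. Each private constraint binds one player but depends on his rivals. The strategy sets are assumed to be nonempty throughout the shared polytope. For every pattern of dependences in the costs and private constraints, we determine the complexity of computing an exact solution from rational data. If, in each strong component of an associated digraph, one private constraint meets all cycles, then a solution can be found in polynomial time. For every other pattern the problem is PPAD-complete, even under strong monotonicity. Normalized equilibria behave differently: computing one takes polynomial time with at most one private constraint and is PPAD-complete with two or more, whatever the pattern. Hence there are classes of GNEPs in which finding a solution is easy while finding a normalized solution is hard.

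**Key Words:** Generalized Nash equilibrium problem; player convex; jointly convex; normalized equilibrium; polynomial-time algorithm; PPAD; feedback vertex set.

## 1 Introduction

We study generalized Nash equilibrium problems (GNEPs) in which player $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in\mathbb R^{n_\nu}$ and has the cost function $\theta_\nu$. The vector of all variables is $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. There are two kinds of constraints. The *shared* constraint $x\in Y$ binds everybody, and it includes all restrictions that involve only a player's own variables. Each *private* constraint $g_j(x)\le 0$, $j=1,\dots,k$, binds a single player $o(j)$, its *owner*. Thus the strategy set of player $\nu$ is

$$X_\nu(x^{-\nu}):=\{y^\nu \mid (y^\nu,x^{-\nu})\in Y,\ \ g_j(y^\nu,x^{-\nu})\le 0 \text{ whenever } o(j)=\nu\}.$$

Put $\Omega(x):=\prod_\nu X_\nu(x^{-\nu})$ and $W:=\{x\in Y\mid g_j(x)\le0 \text{ for all } j\}$. A point $x\in W$ is an *equilibrium*, or *solution*, if each $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ on $X_\nu(x^{-\nu})$. The *pseudo-gradient* $F$ has the components $F_\nu:=\nabla_{x^\nu}\theta_\nu$. Unless stated otherwise, we require the following.

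**Assumption 1.1**

*(a) The set $Y$ is nonempty, compact and convex. The costs are continuously differentiable and $F$ is monotone on $\mathbb R^n$. Each $g_j$ is continuous, and convex in the variables of its owner.*

*(b) $\Omega(x)\neq\emptyset$ for all $x\in Y$.*

Such a game is player convex. For $k=0$ it is jointly convex, and (b) holds automatically. We call the game *linear-quadratic* if $Y$ is a polytope given by linear inequalities, the $g_j$ are affine, the $\theta_\nu$ are quadratic, and all data are rational.

For a linear-quadratic game, let $d_j\in\mathbb R^n$ be the gradient of $g_j$ with all entries outside the owner's variables replaced by zero. A point $x\in W$ is a *normalized equilibrium* if there is $\lambda\in\mathbb R^k_+$ with $\lambda_jg_j(x)=0$ for all $j$ and

$$\Big(F(x)+\sum_j\lambda_jd_j\Big)^T(y-x)\ge0\qquad\text{for all }y\in Y. \tag{1}$$

These are the equilibria at which all players can use the same multipliers for the shared constraints. For $k=0$ they are Rosen's normalized equilibria with equal weights [18].

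Monotone jointly convex games are tractable because (1) is then a monotone variational inequality; see [3] for a recent treatment of the linear-quadratic case. Dreves, Kanzow and Stein [7] went beyond this setting in two respects: their optimization reformulations cover player convex games, and they capture the non-normalized solutions. They also point out that it is difficult to guarantee that a stationary point is a solution. Other methods for player convex games [5, 6, 9] need additional regularity conditions, or subproblems that are themselves hard. In general, computing equilibria of concave games is PPAD-complete [16], and non-shared constraints make even convex-concave zero-sum games PPAD-hard [4].

To our knowledge, these results do not say where tractability ends. Examples 5.1, 5.2 and 5.4 of [7], for instance, each have just one private constraint. Is one such constraint already too many? And does anything become easier if non-normalized solutions are accepted?

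We answer both questions for exact solutions of linear-quadratic games satisfying Assumption 1.1. To each pattern of dependences we assign an integer $\tau$, which does not involve the shared constraints, and prove the following.

- If $\tau\le1$, an equilibrium can be computed in polynomial time. The numbers of players, variables, shared constraints and private constraints are unrestricted, and the coupling need not be weak.
- For every fixed pattern with $\tau\ge2$, the problem is PPAD-complete.
- Computing a normalized equilibrium takes polynomial time if $k\le1$, and is PPAD-complete for every pattern with $k\ge2$.

The algorithm gives the players priorities on the shared constraints, so that these create no feedback. This is where non-normalized solutions are needed. For the same reason, the hardness proof has to control all of the non-normalized solutions. Its main device is a shared constraint through which two players evaluate a function jointly and correctly at every equilibrium.

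Several ingredients have predecessors. Bisection over a family of convex problems was used for rank-one bimatrix games in [1]. Lemma 2.5 is an exact penalty estimate of the kind studied in [2]. Our reductions start from a theorem of Mehta [14], and geometrically weighted quadratic terms were used to simulate circuits in [10]. The second case of Lemma 4.2 also follows from a theorem of Guenin and Thomas [11], and the encoding (5) is the usual sum code from network coding and guessing games [17].

Section 2 defines patterns and states the classification. Section 3 develops the algorithm, including a version for nonlinear data. Section 4 contains the hardness proofs. Section 5 draws consequences for nonlinear constraints and for optimization reformulations, and Section 6 gives some final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, $t_+:=\max\{t,0\}$, and $T(t):=\min\{1,t_+\}$. We write $L$ for the encoding length of the input and $\mathrm{poly}(L)$ for a polynomial in $L$. Digraphs may have loops. Cycles are directed, a loop is a cycle, and "disjoint" means vertex-disjoint. For the class PPAD see [15].

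## 2 Coupling Patterns and Their Classification

We first record which dependences a game may have.

**Definition 2.1** *A* pattern $\mathcal P$ *consists of the players $1,\dots,N$, a set of* cost arcs $\mu\to\nu$ *between distinct players, and, for $j=1,\dots,k$, an owner $o(j)$ and a nonempty set $S_j$ of players other than $o(j)$. A game* has pattern $\mathcal P$ *if*

- *$\theta_\nu$ depends at most on $x^\nu$ and on those $x^\mu$ for which $\mu\to\nu$ is a cost arc, and*
- *$g_j$ depends at most on the variables of $o(j)$ and of the players in $S_j$.*

*The* feedback digraph $D(\mathcal P)$ *has the vertices $1,\dots,k$. It has an arc $i\to j$ if a path of cost arcs, possibly of length zero, leads from $o(i)$ to a player in $S_j$.*

*The* feedback number $\tau(\mathcal P)$ *is the least $t\ge0$ such that every strong component of $D(\mathcal P)$ can be made acyclic by deleting at most $t$ vertices.*

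A pattern restricts neither the dimensions $n_\nu$ nor the set $Y$.

**Remark 2.2** (a) If all cost arcs are present, then $D(\mathcal P)$ has all arcs and loops, so $\tau=k$.

(b) Suppose that there are no cost arcs, that each $S_j$ contains all rivals of $o(j)$, and that player $\nu$ owns $k_\nu$ constraints. Then $i\to j$ if and only if $o(i)\ne o(j)$. Hence $\tau=k-\max_\nu k_\nu$.

(c) Suppose that there are no cost arcs, that the players form a ring, and that each $S_j$ consists of the predecessor of $o(j)$. Then $\tau=\min_\nu k_\nu$. $\Diamond$

The following two theorems are our main results. In both, Assumption 1.1 is a promise on the input, and an exact rational solution is required.

**Theorem 2.3** *Consider linear-quadratic games satisfying Assumption 1.1.*

*(a) For games having a pattern with $\tau\le1$, an equilibrium can be computed in polynomial time. The pattern may be part of the input.*

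*(b) For every fixed pattern with $\tau\ge2$, computing an equilibrium is PPAD-complete, even if $F$ is strongly monotone.*

**Theorem 2.4** *Consider linear-quadratic games satisfying Assumption 1.1.*

*(a) If $k\le1$, a normalized equilibrium can be computed in polynomial time.*

*(b) For every fixed pattern with $k\ge2$, computing a normalized equilibrium is PPAD-complete, even if each $\theta_\nu$ is strongly convex and depends only on $x^\nu$.*

For example, take two players without cost arcs, and let player 1 own two private constraints and player 2 none. Then $\tau=0$, and the method of Section 3 finds an equilibrium by solving two convex quadratic programs. Finding a normalized equilibrium in the same class is PPAD-complete.

We use three standard facts; see [19] for the first two and [13] for the third.

**(F1)** Let $A$ be a rational matrix of encoding length $L$. For every real $b$ such that $Q=\{z\mid Az\le b\}$ is nonempty, and every $z$, we have $\operatorname{dist}(z,Q)\le 2^{\mathrm{poly}(L)}\|(Az-b)_+\|_1$.

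**(F2)** There is a polynomial $\pi$ such that a rational system of linear equations and inequalities of encoding length $L$ is solvable whenever some real vector violates none of them by more than $2^{-\pi(L)}$. A basic solution of a solvable system can be found in polynomial time.

**(F3)** A monotone affine variational inequality with rational data over a nonempty polytope can be solved exactly in polynomial time, through the corresponding monotone linear complementarity problem.

**Lemma 2.5** *For a linear-quadratic game satisfying Assumption 1.1, one can compute in polynomial time a number $\Lambda\ge1$ with the following property. For all $x\in Y$ and all $\nu$ there is $y^\nu\in X_\nu(x^{-\nu})$ with*

$$F_\nu(x)^T(y^\nu-x^\nu)\le(\Lambda-1)\sum_{o(j)=\nu}g_j(x)_+ .$$

**Proof.** The set $X_\nu(x^{-\nu})$ is a nonempty polyhedron whose matrix does not depend on $x$, and $x^\nu$ can violate only its private constraints. Apply (F1), and use that $\|F\|\le2^{\mathrm{poly}(L)}$ on $Y$. $\square$

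This gives the membership statements in both theorems.

**Proposition 2.6** *Every linear-quadratic game satisfying Assumption 1.1 has a normalized equilibrium, and computing one is in PPAD.*

**Proof.** Consider the affine variational inequality on $Z:=Y\times[0,\Lambda]^k$ with the operator

$$H(x,\lambda):=\Big(F(x)+\sum_j\lambda_jd_j,\ -g(x)\Big).$$

Its solutions are the fixed points of $z\mapsto P_Z[z-H(z)]$, where $P_Z$ is the projection onto $Z$. This map is computable in polynomial time and has a Lipschitz constant $2^{\mathrm{poly}(L)}$. Hence it has a fixed point, and finding a point with residual $2^{-\mathrm{poly}(L)}$ is in PPAD [8]. After fixing the active set of the projection at such a point, (F2) yields an exact solution.

A solution $(x,\lambda)$ satisfies (1) and $\lambda_jg_j(x)=\Lambda g_j(x)_+$ for all $j$. Insert $(y^\nu,x^{-\nu})$ from Lemma 2.5 into (1). This gives

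$$0\le F_\nu(x)^T(y^\nu-x^\nu)+\sum_{o(j)=\nu}\lambda_j\big(g_j(y^\nu,x^{-\nu})-g_j(x)\big)\le-\sum_{o(j)=\nu}g_j(x)_+ .$$

Thus $x\in W$ and $\lambda_jg_j(x)=0$ for all $j$. $\square$

Assumption 2.3 of [7] requires only that $W\neq\emptyset$ and that $\Omega$ has nonempty values on the closed convex hull of $W$. The next example shows why we need the stronger Assumption 1.1 (b).

**Example 2.7** Take a 3SAT formula with $m$ variables and three distinct variables per clause. Player 1 chooses $u\in\mathbb R^m$ at cost $\|u\|^2$. Player 2 chooses $v,z\in\mathbb R^m$ at cost $\|v\|^2+\sum_i(z_i-1)^2$. The set $Y$ is given by

$$u=v,\qquad 0\le z_i\le u_i,\qquad z_i\le1-u_i,$$

together with the usual linear clause inequalities for $u$. The only private constraint is $\sum_iz_i\le0$, owned by player 1. Here $\tau=0$. The set $W$ is convex and contains the point with $u_i=v_i=\frac12$ and $z=0$, so the assumption of [7] holds.

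Neither player can change $u$ or $v$, and player 2 chooses $z_i=\min\{u_i,1-u_i\}$. Thus the equilibria correspond to the satisfying assignments, and deciding whether one exists is NP-hard. $\Diamond$

## 3 A Priority Method for Feedback Number at Most One

In this section we prove part (a) of both theorems. We begin by ordering the players.

**Lemma 3.1** *Let $\tau(\mathcal P)\le1$. In polynomial time one can partition the players into* blocks $B_1,\dots,B_m$, *group consecutive blocks into* segments, *and mark some private constraints as* cut constraints, *such that:*

*(a) No cost arc leads from a later block to an earlier one.*

*(b) If $j$ is not a cut constraint, then all players in $S_j$ lie in blocks strictly before that of $o(j)$.*

*(c) The players of a segment together own at most one cut constraint $j$, and $S_j$ lies in this segment and earlier ones.*

*If $\tau(\mathcal P)=0$, there are no cut constraints.*

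**Proof.** Let $G$ be the digraph on the players formed by the cost arcs and the arcs $\mu\to o(j)$ for $\mu\in S_j$, $j=1,\dots,k$. The segments are its strong components, in topological order. Call $j$ *internal* to a set $C$ of players if $o(j)\in C$ and $S_j\cap C\ne\emptyset$.

Let $i$ and $j$, possibly equal, be internal to a segment $C$. Choose a path within $C$ from $o(i)$ to $S_j$, and let $j_1,\dots,j_r$ be the constraints that give rise to its non-cost arcs, in order. Then

$$i\to j_1\to\dots\to j_r\to j \tag{2}$$

is a walk in $D(\mathcal P)$, and all its vertices are internal to $C$. Hence the constraints internal to $C$, if there are any, lie in one strong component of $D(\mathcal P)$ and contain a cycle. This is impossible if $\tau=0$. If $\tau=1$, some vertex meets all cycles of that component, so it is itself internal to $C$. We find such a vertex by trying all candidates and make it the cut constraint of $C$.

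Now form $G'$ like $G$, but without the cut constraints. The blocks are the strong components of $G'$, ordered topologically within each segment. Properties (a) and (c) are immediate. Suppose that a non-cut constraint $i$ were internal to a block. Then (2), applied in $G'$ with $j=i$, would give a cycle of constraints internal to its segment that avoids the cut constraint. This is impossible, and (b) follows. $\square$

The method applies whenever each cut constraint is *separable*, that is,

$$g_j(x)=h_j(x^{o(j)})+\varphi_j(x^{-o(j)})$$

with $h_j$ convex and continuously differentiable. Affine constraints are separable.

Let $Y_l$ be the projection of $Y$ onto the variables of the first $l$ blocks, with $Y_0$ a single point. For $z\in Y_{l-1}$, put

$$Z_l(z):=\{u\mid (z,u)\in Y_l,\ \ g_j(z,u)\le0\text{ for all non-cut } j \text{ with }o(j)\in B_l\}.$$

Thus a block may use the shared constraints as it likes, provided that some completion in $Y$ remains for the later blocks.

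**Algorithm 3.2** Process the segments in order, keeping the variables of earlier segments fixed.

1. For a price $\lambda\ge0$, add $\lambda h_j$ to the cost of the owner of the segment's cut constraint $j$. Let $F^\lambda$ be the resulting pseudo-gradient. Go through the blocks $B_l$ of the segment in order. Given the values $z$ of all earlier blocks, find $u\in Z_l(z)$ with
$$F^\lambda_{B_l}(z,u)^T(u'-u)\ge0\qquad\text{for all }u'\in Z_l(z). \tag{3}$$
Let $\psi(\lambda)$ be the resulting value of $g_j$.

2. Find $\lambda\ge0$ with $\psi(\lambda)\le0$ and $\lambda\psi(\lambda)=0$, and fix the corresponding values of the segment's variables.

If a segment has no cut constraint, perform Step 1 once, without a price.

By Lemma 3.1, neither (3) nor $\psi$ involves variables that have not yet been determined. The projections $Y_l$ need not be computed: one keeps the later variables as auxiliary unknowns in (3), with zero operator components.

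**Lemma 3.3** *Under Assumption 1.1, each problem (3) is a solvable monotone variational inequality. If Step 2 succeeds in every segment, then Algorithm 3.2 returns an equilibrium.*

**Proof.** The set $Z_l(z)$ is compact and, by Lemma 3.1 (b), convex. To see that it is nonempty, extend $z$ to a point of $Y$ and move the players of $B_l$ into their strategy sets one after another. This is possible by Assumption 1.1 (b), and the point stays in $Y$. By Lemma 3.1 (b), no such move affects a non-cut constraint of another member of $B_l$. The operator in (3) is continuous and monotone in $u$, which proves the first assertion.

Let $x\in Y$ be any point whose first $l$ blocks have the computed values, and let $\nu\in B_l$ and $y^\nu\in X_\nu(x^{-\nu})$. Replacing $x^\nu$ by $y^\nu$ in block $l$ gives a point of $Z_l(z)$, again by Lemma 3.1 (b). Therefore

$$F^\lambda_\nu(x)^T(y^\nu-x^\nu)\ge0\qquad\text{for all }y^\nu\in X_\nu(x^{-\nu}). \tag{4}$$

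The final point $x$ lies in $W$, and (4) applies to it for every player. For a player without a cut constraint, (4) is the optimality condition. For the owner of a cut constraint $j$, (4) and convexity give

$$\theta_\nu(x)=\theta_\nu(x)+\lambda g_j(x)\le\theta_\nu(y^\nu,x^{-\nu})+\lambda g_j(y^\nu,x^{-\nu})\le\theta_\nu(y^\nu,x^{-\nu}).\qquad\square$$

We first state what this yields for nonlinear data.

**Theorem 3.4** *Let Assumption 1.1 hold.*

*(a) If $\tau=0$, an equilibrium is obtained by solving at most $N$ monotone variational inequalities over compact convex sets.*

*(b) Let $\tau=1$, let the cut constraints be separable, let $F$ be strictly monotone, and let $Y$ be a polytope or a strictly convex body. Suppose there is $\delta>0$ such that, for all $x\in Y$ and all $\nu$, some point of $X_\nu(x^{-\nu})$ satisfies $g_j\le-\delta$ for all $j$ owned by $\nu$. Then each $\psi$ is continuous, and $\psi(\lambda)<0$ for $\lambda>\delta^{-1}\max_\nu(\max_Y\theta_\nu-\min_Y\theta_\nu)$. Hence either $\lambda=0$ solves Step 2, or bisection converges to a solution of Step 2.*

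**Proof.** Part (a) follows from Lemmas 3.1 and 3.3.

For (b), the map $z\mapsto\{u\mid(z,u)\in Y_l\}$ has a compact graph. We claim that it is lower semicontinuous on $Y_{l-1}$. For a polytope this follows from Hoffman's bound. For a strictly convex body we use the alternative "Slater condition or singleton" of [7, Theorem 3.5]. At interior points of $Y_{l-1}$, lower semicontinuity follows from convexity of the graph. Over a boundary point, the slice of the strictly convex body $Y_l$ is a singleton, and lower semicontinuity follows from compactness of the graph.

The successive moves in the proof of Lemma 3.3 now give a point of $Z_l(z)$ at which the private constraints defining this set are strict. By convexity, such points are dense in $Z_l(z)$. Hence $Z_l$ is lower semicontinuous as well, and it has a closed graph. So limits of solutions of (3) solve the limiting problem. Since the solution is unique and bounded, it is continuous in $(z,\lambda)$, and therefore $\psi$ is continuous.

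Finally, (4) and convexity give $\lambda\psi(\lambda)\le\max_Y\theta_\nu-\min_Y\theta_\nu-\lambda\delta$ for the owner $\nu$ of the cut constraint. $\square$

**Example 3.5** In [7, Example 5.4], $Y$ is the unit disc, $\theta_1=(x_1-1)^2$, $\theta_2=(x_2-\frac12x_1-2)^2$, and player 1 owns the constraint $x_1^2-x_2^2\le0$. The set $W$ is nonconvex. There is one segment, with blocks $\{1\}$ and $\{2\}$. Step 1 gives $x_1=1/(1+\lambda)$ and $x_2=\sqrt{1-x_1^2}$, so

$$\psi(\lambda)=2(1+\lambda)^{-2}-1.$$

Its zero $\lambda=\sqrt2-1$ yields the equilibrium $(1/\sqrt2,1/\sqrt2)$ by Lemma 3.3. $\Diamond$

We now turn to the running time for linear-quadratic games.

**Proof of Theorems 2.3 (a) and 2.4 (a).** In Steps 1–3 we assume that $F$ is strongly monotone. Consider a segment with cut constraint $j$, and let $z$ be the rational vector fixed in earlier segments. For each $\lambda$, the problems (3) determine unique values $u(\lambda)$ of the segment's variables.

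Step 1: We have $\psi(\Lambda)\le0$.

Suppose not, and extend $(z,u(\Lambda))$ to $x\in Y$. Then $j$ is the only violated constraint of $\nu=o(j)$. With $y^\nu$ from Lemma 2.5, inequality (4) gives

$$0\le F_\nu(x)^T(y^\nu-x^\nu)+\Lambda\big(g_j(y^\nu,x^{-\nu})-g_j(x)\big)\le-g_j(x)<0,$$

a contradiction.

Step 2: An exact price can be found with polynomially many evaluations of $\psi$.

Write down the KKT conditions of all problems (3) of the segment, each with its own auxiliary unknowns, together with $0\le\lambda\le\Lambda$. For each choice $I$ of active sets, this is a linear system $\Sigma_I$ in $\lambda$, $u$, the auxiliary unknowns and the multipliers. Its matrix has size $\mathrm{poly}(L)$ and does not depend on $z$. Its right-hand side is affine in $z$.

The prices that occur in solutions of $\Sigma_I$ form a closed interval. On this interval, $u(\cdot)$ has a Lipschitz constant $2^{\mathrm{poly}(L)}$. This follows from the uniqueness of $u(\lambda)$ and from (F1), with $\lambda$ moved to the right-hand side. Finitely many such intervals cover $[0,\Lambda]$. Hence $\psi$ has a Lipschitz constant $2^{\mathrm{poly}(L)}$ on $[0,\Lambda]$.

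If $\psi(0)\le0$, take $\lambda=0$. Otherwise, by Step 1, polynomially many bisection steps produce a price at which $|\psi|$ is below the threshold of (F2) for all systems "$\Sigma_I$ and $g_j=0$". Take the active sets $I$ at this price. By (F2) the corresponding system is solvable, and we compute a basic solution. It satisfies $\psi(\lambda)=0$.

Step 3: All numbers keep polynomial size.

Suppose that the values already fixed have a common denominator $d$. By Cramer's rule, a basic solution of any of the systems above has a common denominator $d\Delta$, where $\Delta\le2^{\mathrm{poly}(L)}$ independently of $z$. The same argument applies to the unique solution of a single problem (3), once the denominator of the current price is included in $d$. Thus the lengths of the denominators grow additively over the at most $N$ blocks and segments. The values themselves are coordinates of points of $Y$, so they are bounded by $2^{\mathrm{poly}(L)}$. By (F3), the whole computation takes polynomial time.

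Step 4: Monotone $F$.

Add $\frac\rho2\|x^\nu\|^2$ to each cost. This preserves the pattern and makes $F$ strongly monotone. Compute an equilibrium $x_\rho$ of the modified game. With the active sets at $x_\rho$, the players' KKT conditions for the original game form a linear system of size $\mathrm{poly}(L)$. The point $x_\rho$ and its multipliers violate this system by at most $\rho\|x_\rho\|$. For a suitable $\rho=2^{-\mathrm{poly}(L)}$, (F2) gives an exact solution, which is an equilibrium. This proves Theorem 2.3 (a).

Step 5: Normalized equilibria.

If $k\le1$, put all players into one block and make the private constraint, if there is one, the cut constraint. Properties (a)–(c) of Lemma 3.1 hold, and (3) is exactly (1). Steps 1–4, with common multipliers for the shared constraints in Step 4, prove Theorem 2.4 (a). $\square$

## 4 Hardness of All Remaining Patterns

We first show that certain systems of equations on $D(\mathcal P)$ are hard to solve, and then realize these systems by games.

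A *circuit* is a finite sequence of *gates*. Each gate has the value $T(\ell)$, where $\ell$ is a rational affine function of the inputs and the earlier gates.

Mehta [14] proved that it is PPAD-hard to compute a fixed point of a map $\phi:[0,1]^2\to[0,1]^2$ given by a straight-line program with rational constants, additions, maxima and multiplications by rational constants. All intermediate values of such a program are bounded in absolute value by some $R=2^{\mathrm{poly}(L)}$. For such values,

$$\max\{a,b\}=a+2R\,T\big((b-a)/(2R)\big).$$

We may therefore assume that $\phi$ is given by a circuit.

A *network* on a digraph $D$ has one unknown $s_v\in[0,1]$ and one equation for each vertex $v$. The equation is either $s_v=0$ or $s_v=f_v(s_a,s_b)$, where $f_v$ is given by a circuit and $a\to v$, $b\to v$ are arcs, possibly equal. We call $D$ *hard* if solving networks on $D$ is PPAD-hard.

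Let $D_2$ have two vertices, both loops, and both arcs between the vertices. It is hard, as the network $s_1=\phi_1(s_1,s_2)$, $s_2=\phi_2(s_1,s_2)$ shows. Let $D_3$ have three vertices, all six arcs between them, and no loops. It is hard because of the network

$$s_3=\tfrac12(s_1+s_2),\qquad s_1=\phi_1\big(T(2s_3-s_2),s_2\big),\qquad s_2=\phi_2\big(s_1,T(2s_3-s_1)\big). \tag{5}$$

An arc $u\to v$ with $u\ne v$ is *contractible* if it is the only arc leaving $u$ or the only arc entering $v$. To contract it, delete it, identify its ends, and merge parallel arcs. A *minor* of $D$ is obtained by such contractions and by deleting arcs and vertices.

**Lemma 4.1** *A digraph with a hard minor is hard.*

**Proof.** A network on a subdigraph is extended by the equations $s_v=0$. Now suppose that $u\to v$ has been contracted to $w$, and take a network on the contracted digraph. If its equation for $w$ is $s_w=0$, we set $s_u=s_v=0$. So let the equation be $s_w=f(s_a,s_b)$.

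Suppose that $u\to v$ is the only arc entering $v$. Then both arguments arrive at $u$. Put $s_u=f(s_a,s_b)$ and $s_v=s_u$. Replace each use of $s_w$ by $s_u$ or $s_v$, according to the tail of the original arc.

Suppose that $u\to v$ is the only arc leaving $u$. Replace each use of $s_w$ by $s_v$. If both arguments arrive at $u$, put $s_u=f(s_a,s_b)$ and $s_v=s_u$. If just one does, say $s_a$, put $s_u=s_a$ and $s_v=f(s_u,s_b)$. If neither does, put $s_u=0$ and $s_v=f(s_a,s_b)$.

In all cases, a solution of the new network gives a solution of the old one. $\square$

**Lemma 4.2** *Let $D$ be strongly connected, and suppose that deleting a single vertex never makes $D$ acyclic. Then $D_2$ or $D_3$ is a minor of $D$.*

**Proof.** *Case 1: $D$ has two disjoint cycles.* Choose disjoint cycles $C_1,C_2$, a path $P$ from $C_1$ to $C_2$ and a path $Q$ from $C_2$ to $C_1$ so that the total length of $P$ and $Q$ is minimal. Then the interior vertices of both paths avoid both cycles.

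Suppose that the paths have a common interior vertex, and let $w$ be the first one on $P$. Follow $P$ to $w$, then $Q$ to its end, and then $C_1$ to the start of $P$. This is a cycle through $w$ that is disjoint from $C_2$. The remaining parts of $P$ and $Q$ connect it with $C_2$ in both directions, contrary to minimality.

Hence, in $C_1\cup C_2\cup P\cup Q$, every vertex other than the last vertices of $P$ and $Q$ has exactly one entering arc. Contracting these arcs gives $D_2$.

*Case 2: Any two cycles of $D$ meet.* This property passes to minors. Contraction also preserves the property that no vertex meets all cycles. Indeed, if $u\to v$ is the only arc leaving $u$, then every cycle through $u$ contains $v$, and the cycles through the new vertex are the images of the cycles through $v$. The other case is symmetric.

Let $D'$ be a minimal minor of $D$ that needs at least two vertex deletions to become acyclic. It has no loop, since the vertex of a loop would meet all cycles. All its in-degrees and out-degrees are at least two, since otherwise we could delete a vertex or contract an arc.

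Let $e$ be an arc $a\to b$ of $D'$. By minimality, $D'-e-c$ is acyclic for some vertex $c$. We have $c\notin\{a,b\}$, since otherwise $c$ would meet all cycles of $D'$. The acyclic digraph $D'-e-c$ has a source and a sink. By the degree bounds, the source is $b$, and its in-neighbours in $D'$ are exactly $a$ and $c$. Likewise the sink is $a$, and its out-neighbours are exactly $b$ and $c$. We have shown:

$(*)$ For each arc $a\to b$, the vertex $a$ has exactly one other out-neighbour, $b$ has exactly one other in-neighbour, and these two vertices coincide.

Start with the arcs $a\to b$, $a\to c$ and $c\to b$. Applying $(*)$ to $a\to c$ gives $b\to c$. Applying it to $c\to b$ gives $c\to a$. Applying it to $b\to c$ gives $b\to a$. Thus $D'$ contains $D_3$. $\square$

By these two lemmas, $D(\mathcal P)$ is hard whenever $\tau(\mathcal P)\ge2$. The remaining difficulty is that the two arguments of an equation may reach different players, while a linear private constraint can only add up their contributions. The shared constraint (6) below overcomes this. Equilibrium does not determine which of the two players pays for it, but whoever pays learns the other's argument.

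**Proof of Theorem 2.3 (b).** Membership in PPAD is Proposition 2.6. For hardness, let a network on $D(\mathcal P)$ be given.

Step 1: Variables and constraints.

All variables range over $[0,1]$. For each $j$, the owner $o(j)$ receives a variable $w_j$. If the equation of $j$ is $s_j=0$, its private constraint is $w_j\ge0$. If the equation is $s_j=f_j(s_a,s_b)$, we introduce the following new variables, suppressing the index $j$. Some of them are designated as gates; the costs in Step 2 will enforce their equations.

(i) Choose a path of cost arcs from $o(a)$ to a player $\mu\in S_j$. Player $o(a)$ receives a gate $T(3w_a)$, and each subsequent player on the path receives a gate copying the preceding one. Call the last gate $\sigma$; it belongs to $\mu$. In the same way, starting from $w_b$, construct a gate $\sigma'$ belonging to a player $\mu'\in S_j$. We allow $\mu=\mu'$.

(ii) Player $\mu$ receives variables $p,t$, and player $\mu'$ receives variables $p',t'$. We impose the shared constraint

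$$|t-\sigma'|+|t'-\sigma|+1\le4(p+p'), \tag{6}$$

which amounts to four linear inequalities.

(iii) Players $\mu$ and $\mu'$ receive gates that compute, respectively,

$$e=\min\{T(4p),\,f_j(\sigma,t)\},\qquad e'=T\big(f_j(t',\sigma')+T(4p')-1\big). \tag{7}$$

Here we use $\min\{y,y'\}=T(y-T(y-y'))$ for $y,y'\in[0,1]$.

(iv) The private constraint $j$ is $3w_j\ge e+e'$.

A player who has received no variable gets a dummy variable. The set $Y$ is defined by the bounds and the constraints (6). It is nonempty, as one sees by taking all $p=p'=1$. Assumption 1.1 (b) holds, because each player can raise his variables $w_j$ to $1$ without leaving $Y$.

Step 2: Costs.

Number the variables $x_1,\dots,x_n$. The $w_j$ come first. They are followed, for each $j$, by the variables from (i), then $p,p'$, then $t,t'$, and then the variables from (iii). Every gate comes after its arguments.

If $x_i$ is a gate $T(\ell_i)$, put $r_i:=x_i-\ell_i$. Otherwise put $r_i:=x_i+1$. For a large integer $K$, define

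$$\theta_\nu(x):=\frac12\sum_{x_i\text{ belongs to }\nu}K^{-2i}\,r_i(x)^2. \tag{8}$$

This game has pattern $\mathcal P$.

For the rest of this proof, $F_i$ denotes the component of $F$ for the variable $x_i$. Since $r_i-x_i$ depends only on earlier variables, there is $C\le2^{\mathrm{poly}(L)}$, independent of $K$, such that on $[0,1]^n$

$$|K^{2i}F_i-r_i|\le C/K^2,\qquad |K^{i+m}\,\partial_mF_i-\delta_{im}|\le C/K, \tag{9}$$

where $\delta_{im}$ is the Kronecker symbol. For the second estimate, note that only terms of (8) with index at least $\max\{i,m\}$ contribute to $\partial_mF_i$.

Let $K\ge\max\{5,2nC\}$. By (9), the Jacobian of $F$ is congruent to a matrix within distance $\frac12$ of the identity. Hence $F$ is strongly monotone. Moreover,

$$\tfrac12\le K^{2i}F_i\le3\qquad\text{if }x_i\text{ is not a gate}. \tag{10}$$

Step 3: Properties of an arbitrary equilibrium $x$.

We have $F(x)^Td\ge0$ for every direction $d$ in which a single player can feasibly move.

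By (10), each $w_j$ is as small as possible. Thus $3w_j=e+e'$, or $w_j=0$ if the equation of $j$ is $s_j=0$.

Constraint (6) forces $p>0$ or $p'>0$. If it were slack, that variable could be lowered, contrary to (10). So (6) is tight, and $p,p'\le\frac34$.

Suppose that $p>0$ and $t\neq\sigma'$. Then player $\mu$ can move $t$ towards $\sigma'$ at unit speed while lowering $p$ at speed $\frac14$. If $p=x_i$, then by (10) the derivative of his cost is at most $3K^{-2i-2}-\frac18K^{-2i}<0$. Hence $p>0$ implies $t=\sigma'$. Likewise $p'>0$ implies $t'=\sigma$. Therefore one of the following holds:

$$\begin{aligned}
&t=\sigma',\quad t'=\sigma,\quad 4p+4p'=1;\\
&t=\sigma',\quad p'=0,\quad 4p\ge1;\\
&t'=\sigma,\quad p=0,\quad 4p'\ge1.
\end{aligned} \tag{11}$$

Finally, let $x_i$ be a gate. It occurs in no private constraint of the player who holds it, because $o(j)\notin S_j$. He can therefore move it at unit speed in any direction allowed by its bounds. If it is one of the gates $\sigma,\sigma'$, he preserves (6) by also raising $p$ or $p'$ at speed $\frac14$. By (9) and (10), with $\eta:=(C+1)/K^2$,

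$$r_i\ge-\eta\ \text{ if }x_i<1,\qquad r_i\le\eta\ \text{ if }x_i>0. \tag{12}$$

Step 4: Decoding.

Form the linear system consisting of the bounds, the equations for the $w_j$, the applicable line of (11) for each $j$, and, for each gate, the condition

- $x_i=0$ and $r_i\ge0$, if $x_i=0$ at the equilibrium;
- $r_i=0$, if $0<x_i<1$ at the equilibrium;
- $x_i=1$ and $r_i\le0$, if $x_i=1$ at the equilibrium.

All such systems have size $\mathrm{poly}(L)$, independently of $K$. The equilibrium violates its system by at most $\eta$. For a suitable $K=2^{\mathrm{poly}(L)}$, (F2) yields an exact solution in polynomial time. In this solution every gate equals $T(\ell_i)$.

Put $f:=f_j(\sigma,\sigma')$. By (7), the first line of (11) gives

$$e+e'=\min\{4p,f\}+(f-4p)_+=f.$$

The second line gives $e=f$ and $e'=0$, and the third gives $e=0$ and $e'=f$. Hence the numbers $s_j:=3w_j$ lie in $[0,1]$, and we have $\sigma=s_a$, $\sigma'=s_b$ and $s_j=f_j(s_a,s_b)$. They solve the network. $\square$

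For normalized equilibria, shared equations already transmit information, and so the pattern plays no role.

**Proof of Theorem 2.4 (b).** Membership is again Proposition 2.6. Given $\phi$, introduce variables $w_1,w_2$, the two gates $T(3w_1)$ and $T(3w_2)$, and a circuit that evaluates $\phi$ at these two gates, with outputs $e_1,e_2$. Number these $m$ quantities in this order, and define $r_i$ as above.

The variable $w_j$ belongs to $o(j)$. Every player receives his own copy of every gate. The set $Y$ requires all variables to lie in $[0,1]$ and all copies of a gate to be equal. For $j=1,2$, the private constraint is $3w_j\ge e_j$, written with the copy of $e_j$ held by a player in $S_j$. Any further private constraints are $0\le0$. Assumption 1.1 (b) holds as before.

Assign the term $\frac12K^{-2i}r_i^2$ to $o(j)$ if it involves $w_j$, and to player 1 otherwise. In each case write it with that player's own copies. Add $\frac12K^{-2m-2}\|x^\nu\|^2$ to the cost of every player $\nu$. Each cost is now strongly convex and depends only on the player's own variables.

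Consider a normalized equilibrium. For large $K$ the component of $F$ for $w_j$ is positive, so $3w_j=e_j$. The vectors $d_j$ vanish in all gate coordinates. Moving all copies of one gate together, within their bounds, is a feasible direction in $Y$. Hence (1) gives (12) with $\eta=C'/K^2$, where $C'\le2^{\mathrm{poly}(L)}$ is independent of $K$. Rounding as in Step 4 yields a fixed point $(3w_1,3w_2)$ of $\phi$. $\square$

## 5 Consequences for Nonlinear Constraints and Optimization Reformulations

Theorem 3.4 (a) handles arbitrary player convex private constraints when $\tau=0$. For nonseparable constraints, no other pattern is tractable unless PPAD problems are solvable in polynomial time.

**Corollary 5.1** *Fix a pattern with $\tau\ge1$. Computing an equilibrium is PPAD-hard for games of this pattern that satisfy Assumption 1.1 and have quadratic costs, a strongly monotone $F$, a polytope $Y$, and convex quadratic private constraints.*

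**Proof.** Replace each private constraint $j$ of the pattern by two, with the same owner and the same set $S_j$. A cycle of the feedback digraph gives rise to two disjoint cycles in one strong component. Hence the new pattern has $\tau\ge2$.

Take the game constructed for it in Section 4. Replace each pair $g\le0$, $\tilde g\le0$ of private constraints by the single constraint $g^2+\tilde g^2\le0$. The resulting game has the original pattern. Assumption 1.1 (b) holds because $(e+e')/3\in[0,1]$. The equations for the $w_j$ now follow from feasibility, and the rest of the proof is unchanged. $\square$

For a fixed rational $\alpha>0$, the constrained reformulation of [7] minimizes

$$V_\alpha(x):=\max_{y\in\Omega(x)}\sum_{\nu}\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\frac\alpha2\|x^\nu-y^\nu\|^2\Big]$$

over $W$. By [7, Theorem 2.2], $V_\alpha$ is nonnegative on $W$, and its zeros in $W$ are exactly the equilibria.

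**Corollary 5.2** *Given a linear-quadratic game satisfying Assumption 1.1 and a rational $\varepsilon>0$ in binary, consider the problem of finding $x\in W$ with $V_\alpha(x)\le\varepsilon$. It is solvable in polynomial time if $\tau\le1$, and PPAD-complete for every fixed pattern with $\tau\ge2$.*

**Proof.** Only hardness remains to be shown. Let $y$ be the maximizer in the definition of $V_\alpha(x)$. Since $x\in\Omega(x)$, strong concavity gives $\frac\alpha2\|x-y\|^2\le V_\alpha(x)$. With the active sets at $y$, the KKT conditions of the maximization form a linear system in $x$, $y$ and the multipliers. Add the equation $x=y$. For a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$, (F2) gives an exact solution, which is an equilibrium. Now apply Theorem 2.3 (b). $\square$

**Remark 5.3** The question of when stationary points are solutions is raised at the end of [7, Section 4]. Theorem 2.3 limits what any choice of merit function can achieve. Suppose that a starting point, a merit function and a descent step can be computed in polynomial time on candidates of polynomial encoding length. Suppose also that every candidate which the step fails to improve can be converted into an equilibrium in polynomial time. Then the equilibrium problem belongs to the local search class PLS [12]. For the strongly monotone games in Theorem 2.3 (b), with any one pattern having $\tau\ge2$, this would imply $\mathrm{PPAD}\subseteq\mathrm{PLS}$. $\Diamond$

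## 6 Final Remarks

For linear-quadratic games under Assumption 1.1, the feedback number separates the polynomially solvable patterns from the PPAD-complete ones. The tractable side contains all monotone jointly convex games of this type, as well as games with arbitrarily many private constraints. On the patterns with $\tau\le1$ and $k\ge2$, insisting on a normalized equilibrium turns a polynomially solvable problem into a PPAD-complete one. This gives a computational reason for studying the entire solution set, as proposed in [7].

The classification has three limits. The lower bounds concern exact or exponentially accurate solutions. Shared constraints are always permitted, and the proof of Theorem 2.3 (b) uses up to $4k$ shared inequalities besides bounds, so we have not classified the games without shared coupling. Finally, a constraint that binds several, but not all, of the players occurring in it is treated as one private constraint per owner. Our algorithm applies to this representation, but the lower bounds do not take the equality of the copies into account.
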